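# A Short Proof of the Universal Rule for Wavelet Smoothing of Poisson Counts

Claude

*Autonomous unpublished manuscript*

Sardy, Antoniadis, and Tseng (2004) characterized the universal parameter of $l_1$-penalized likelihood wavelet smoothing and gave a level-dependent formula for Poisson counts. The parameter should remove every fine-scale coefficient, with probability tending to one, when the signal has none. We prove this property directly in the discrete model, from one fourth-moment bound and one algebraic identity. The proof covers all resolution levels and the estimation of the coarse coefficients. It applies to Haar or continuous compactly supported wavelets, a fixed number of approximation wavelets, and a positive intensity, with fine-scale columns scaled by $1/N$ as in the original derivation. We also show that the formula is not literally the smallest valid choice: its factor $\sqrt{2\log N}$ can be replaced by a deterministic sequence if and only if that sequence tends to infinity.

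**Key Words:** Convexity; Fourth moment; Identity link; Penalized likelihood; Universal rule.

## 1. INTRODUCTION

The universal threshold of Donoho and Johnstone (1994) is chosen so that pure Gaussian noise leaves, asymptotically, no fine-scale coefficient in the estimate. Sardy, Antoniadis, and Tseng (2004), henceforth SAT, carried this principle over to $l_1$-penalized likelihood. Their Proposition 1 reduces it, for any concave differentiable log-likelihood, to a bound on the score at the fit that uses approximation wavelets only. Their Equation (4.4) supplies such a bound for Poisson counts with the identity link.

The Poisson bound is the difficult part, because the score is evaluated at an estimate that generally has no closed form. SAT pass to a continuous-time process and truncate the expansion at a resolution of order $N/\log N$. They then use the martingale likelihood theory of Andersen, Borgan, Gill, and Keiding (1993) and the Gaussian maximal bound of Johnstone and Silverman (1997), and return to the discrete model by analogy. We know of no other derivation of their formula.

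Later work treats related questions. Giacobino, Sardy, Diaz-Rodriguez, and Hengartner (2017) characterized the zero solution for canonical generalized linear models, and calibrated the penalty by a null quantile. Reynaud-Bouret and Rivoirard (2010), Ivanoff, Picard, and Rivoirard (2016), and Jiang et al. (2015) obtained data-driven Poisson thresholds from exponential inequalities for the noise around its true mean.

The proof given here rests on two observations:

- At the true intensity, the factor $2^{j/2}$ in the formula already pays for the number of wavelets. Level $j$ has $2^j$ coefficients, and the factor divides each fourth moment by $4^j$. The sum over all levels converges.
- Fitting the coarse coefficients moves the whole score vector by a Euclidean distance that is bounded in probability. The Cauchy–Schwarz inequality then handles all wavelets at once.

No point process, normal approximation, exponential inequality, or theorem on maximum likelihood is needed.

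The individual devices are classical. Solving a restricted problem and checking the remaining scores is the argument of SAT's Appendix B, and is also known as the primal–dual witness method (Wainwright 2009; Li, Scarlett, Ravikumar, and Cevher 2014). Trapping a likelihood root inside a small sphere is a standard technique (Aitchison and Silvey 1958; Fahrmeir and Kaufmann 1985; Hjort and Pollard 1993). Summing moments over dyadic levels is the idea of Kolmogorov's continuity criterion, and level-weighted wavelet maxima appear in Castillo and Nickl (2014). Our contribution is to show that these devices suffice for the Poisson formula.

Section 2 fixes the estimator and the assumptions. Section 3 states the results, and Section 4 concludes. Appendixes A and B contain the whole proof. Appendix C proves a converse, which the main proof does not use.

## 2. THE PENALIZED ESTIMATOR

Let $\mathbf s=(s_1,\dots,s_N)$ have log-likelihood $l(\boldsymbol\mu)$, defined on a product $\mathbf C$ of open intervals. The Gaussian, exponential, Poisson, and Bernoulli models of SAT all have such domains. Given a matrix $\boldsymbol\Phi_0$ of approximation wavelets, a matrix $\boldsymbol\Psi$ of fine-scale wavelets with columns $\boldsymbol\Psi_q$, and weights $\lambda_q\ge0$, the estimator minimizes

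$$
F(\boldsymbol\beta,\boldsymbol\gamma)=-l(\boldsymbol\Phi_0\boldsymbol\beta+\boldsymbol\Psi\boldsymbol\gamma)+\sum_q\lambda_q|\gamma_q|
\quad\text{subject to}\quad \boldsymbol\Phi_0\boldsymbol\beta+\boldsymbol\Psi\boldsymbol\gamma\in\mathbf C. \tag{2.1}
$$

For independent Poisson counts with the identity link, $l(\boldsymbol\mu)=\sum_n(s_n\log\mu_n-\mu_n)$ and $\mathbf C=(0,\infty)^N$. Take $N=2^{J+1}$ and $x_n=n/N$, and fix $j_0\ge0$. The $n$th row of $\boldsymbol\Phi_0$ is $\mathbf f_n'$, where $\mathbf f_n=(\phi_{j_0,k}(x_n))_{0\le k<2^{j_0}}$. The columns of $\boldsymbol\Psi$ are

$$
\boldsymbol\Psi_{j,k}=\frac1N\boldsymbol\psi_{j,k},\qquad \boldsymbol\psi_{j,k}=(\psi_{j,k}(x_n))_{n\le N},\qquad j_0\le j\le J,\quad 0\le k<2^j, \tag{2.2}
$$

where the $\phi_{j_0,k}$ and $\psi_{j,k}$ are orthonormal wavelets on $[0,1]$. The factor $1/N$ is the scaling of SAT's Appendix C, where $\boldsymbol\Psi_{j,k}'\mathbf y$ corresponds to the score divided by $N$.

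Under the null model, the intensity $\mu_0(\cdot)$ is a fixed combination of the approximation wavelets. The means $m_n=\mu_0(x_n)$ then satisfy $\mathbf m=\boldsymbol\Phi_0\boldsymbol\beta_0$. Write $\|\cdot\|$ for the Euclidean norm and $\succeq$ for the order on symmetric matrices. We use only that, for some $K\ge1$ and all large $N$,

$$
\frac1K\le m_n\le K,\qquad \|\mathbf f_n\|\le K,\qquad \sum_n\mathbf f_n\mathbf f_n'\succeq\frac NK I,\qquad \|\boldsymbol\psi_{j,k}\|^2\le KN. \tag{2.3}
$$

For Haar or continuous compactly supported wavelets, periodized on $[0,1]$, these conditions follow from SAT's assumption that $\mu_0>0$ on $[0,1]$:

- The function $\mu_0$ is continuous or takes finitely many values, which gives the first condition.
- The approximation wavelets are bounded, and $N^{-1}\sum_n\mathbf f_n\mathbf f_n'\to I$ by Riemann sums.
- The function $\psi_{j,k}^2$ is $O(2^j)$ and is nonzero at $O(N2^{-j})$ sampling points.

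The results hold for any arrays that satisfy (2.3). For example, one may use $\sqrt N$ times the orthonormal discrete wavelet matrix in place of sampled wavelets. The last two conditions are then automatic.

## 3. THE UNIVERSAL SMOOTHING PARAMETER

The fit that uses approximation wavelets only, and its score $\mathbf y$, are defined by

$$
\hat{\boldsymbol\mu}=\boldsymbol\Phi_0\hat{\boldsymbol\beta}\in\mathbf C,\qquad \mathbf y=\nabla l(\hat{\boldsymbol\mu}),\qquad \boldsymbol\Phi_0'\mathbf y=\mathbf 0. \tag{3.1}
$$

**Proposition 1.** *Let $l$ be concave and differentiable on $\mathbf C$, and let $\boldsymbol\Phi_0$ and $\boldsymbol\Psi$ be arbitrary. All solutions of (3.1) share the same $\mathbf y$. Problem (2.1) has a minimizer with $\boldsymbol\gamma=\mathbf 0$ if and only if (3.1) has a solution and*

$$
|\boldsymbol\Psi_q'\mathbf y|\le\lambda_q\quad\text{for all }q.
$$

*If these inequalities are strict, every minimizer has $\boldsymbol\gamma=\mathbf 0$.*

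Appendix A contains the proof. With a common weight $\lambda$, the smallest value that gives a zero solution is thus $\max|\boldsymbol\Psi'\mathbf y|$. A sequence $\lambda(N)$ therefore gives a zero solution with probability tending to one exactly when $\mathrm P(\max|\boldsymbol\Psi'\mathbf y|\le\lambda(N))\to1$, the event being read as false when (3.1) has no solution. This is the content of SAT's Proposition 1.

For Poisson counts, $y_n=s_n/\hat\mu_n-1$. Define

$$
T_N=\max_{j,k}\ \sqrt N\,2^{-j/2}\,|\boldsymbol\Psi_{j,k}'\mathbf y|,
$$

with $T_N=\infty$ if (3.1) has no solution. The notation $X_N=O_P(a_N)$ means that $\limsup_N\mathrm P(|X_N|>Aa_N)\to0$ as $A\to\infty$.

**Theorem 1.** *Let the $s_n$ be independent Poisson variables with means $\mathbf m=\boldsymbol\Phi_0\boldsymbol\beta_0$. Fix $j_0$, and assume (2.2) and (2.3). Then $T_N=O_P(1)$. Consequently, suppose that $t_N\to\infty$ in probability and that level $j$ receives the weight*

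$$
\lambda_{N,j}=t_N\,2^{j/2}/\sqrt N. \tag{3.2}
$$

*With probability tending to one, (2.1) has a minimizer and every minimizer has $\boldsymbol\gamma=\mathbf 0$. In particular, this holds for*

$$
\lambda_{N,j}=M\,2^{j/2}\sqrt{2\log N}/\sqrt N \tag{3.3}
$$

*with any constant $M>0$.*

Appendix B contains the proof. SAT's formula is (3.3) with

$$
M^2=\max_{u\in[0,1]}\psi^2(u)\int_0^1\frac{dx}{\mu_0(x)},
$$

which is positive unless the mother wavelet $\psi$ vanishes on $[0,1]$.

Theorem 1 also covers the estimate of $M$ that SAT recommend. Project the Anscombe (1948) transform $(2\sqrt{s_n+3/8})_n$ orthogonally onto the range of $\boldsymbol\Phi_0$. Call the result $\hat{\boldsymbol\eta}$, and replace the integral by $N^{-1}\sum_n4/\hat\eta_n^2$. A projection does not increase the norm, so $\sum_n\hat\eta_n^2/4\le\sum_n(s_n+3/8)=O_P(N)$. The inequality between harmonic and arithmetic means gives $1/\hat M=O_P(1)$. Hence $t_N=\hat M\sqrt{2\log N}\to\infty$ in probability.

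SAT describe the universal parameter as the *smallest* valid sequence, although their Poisson derivation addresses only sufficiency. Taken literally, minimality is false: Theorem 1 also allows $t_N=\log\log N$. The exact statement for the family (3.2) is as follows.

**Proposition 2.** *In the setting of Theorem 1, suppose also that $\mathbf w=\boldsymbol\psi_{j_0,0}$ has uniformly bounded entries, that $\|\mathbf w\|^2/N\to1$, and that $\boldsymbol\Phi_0'\mathbf w/N\to\mathbf 0$. Let $t_N\ge0$ be deterministic. The probability that (2.1), with weights (3.2), has a minimizer with $\boldsymbol\gamma=\mathbf 0$ tends to one if and only if $t_N\to\infty$. It tends to zero if $t_N\to0$.*

Appendix C contains the proof. The additional conditions hold for the sampled wavelets of Section 2, by orthonormality and Riemann sums.

Proposition 2 also shows that the scaling (2.2) matters. Using (3.3) unchanged with the columns $\boldsymbol\psi_{j,k}/\sqrt N$ amounts to taking $t_N=M\sqrt{2\log N/N}\to0$, so the rule would fail. For those columns, (3.3) must be multiplied by $\sqrt N$.

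## 4. CONCLUSION

Under (2.2) and (2.3), the null property of the Poisson universal rule follows from a geometric series and a bound on the distance between two score vectors. Zero counts need no separate treatment. The argument uses only the number and the norms of the fine-scale wavelets. It also explains why neither the constant $M$ nor the factor $\sqrt{2\log N}$ is determined by the null property. Their effect on the risk for signals with fine-scale structure is a separate question, not studied here.

## APPENDIXES

### A. PROOF OF PROPOSITION 1

Suppose that $(\hat{\boldsymbol\beta},\mathbf 0)$ minimizes $F$. Since $\mathbf C$ is open, each coordinate can be moved in both directions. Moving $\boldsymbol\beta$ gives (3.1), and moving $\gamma_q$ gives $\lambda_q\pm\boldsymbol\Psi_q'\mathbf y\ge0$.

Conversely, let (3.1) hold. For any feasible $\boldsymbol\mu=\boldsymbol\Phi_0\boldsymbol\beta+\boldsymbol\Psi\boldsymbol\gamma$, concavity gives $l(\boldsymbol\mu)-l(\hat{\boldsymbol\mu})\le\mathbf y'(\boldsymbol\mu-\hat{\boldsymbol\mu})=\mathbf y'\boldsymbol\Psi\boldsymbol\gamma$. Therefore

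$$
F(\boldsymbol\beta,\boldsymbol\gamma)-F(\hat{\boldsymbol\beta},\mathbf 0)\ge\sum_q\bigl(\lambda_q-|\boldsymbol\Psi_q'\mathbf y|\bigr)|\gamma_q|.
$$

This proves sufficiency and the statement on strict inequalities.

Finally, taking $\boldsymbol\gamma=\mathbf 0$ shows that any two solutions $\hat{\boldsymbol\mu}$ and $\tilde{\boldsymbol\mu}$ of (3.1) have the same likelihood. Both then maximize $l(\boldsymbol\mu)-\mathbf y'\boldsymbol\mu$ over $\mathbf C$, so $\nabla l(\tilde{\boldsymbol\mu})=\mathbf y$. ∎

### B. PROOF OF THEOREM 1

Put $\rho_n=s_n/m_n\ge0$, $\xi_n=\rho_n-1$, and $\mathbf u_{j,k}=\boldsymbol\psi_{j,k}/\sqrt N$. Then $\|\mathbf u_{j,k}\|^2\le K$ and $T_N=\max_{j,k}2^{-j/2}|\mathbf u_{j,k}'\mathbf y|$.

*The score at the true intensity.* The $\xi_n$ are independent and centered, with $\mathrm E\xi_n^2=m_n^{-1}$ and $\mathrm E\xi_n^4=3m_n^{-2}+m_n^{-3}$. For every deterministic vector $\mathbf a$,

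$$
\mathrm E(\mathbf a'\boldsymbol\xi)^4=3\Bigl(\sum_n\frac{a_n^2}{m_n}\Bigr)^2+\sum_n\frac{a_n^4}{m_n^3}\le4K^3\|\mathbf a\|^4. \tag{B.1}
$$

Bounding a maximum by a sum gives

$$
\mathrm E\max_{j,k}\bigl(2^{-j/2}\mathbf u_{j,k}'\boldsymbol\xi\bigr)^4\le\sum_{j\ge0}2^j\cdot4^{-j}\cdot4K^5=8K^5. \tag{B.2}
$$

*The score at the fit.* By (B.1), applied entry by entry in the fixed dimension $2^{j_0}$, both $\mathbf g=\sum_n\xi_n\mathbf f_n$ and $\sum_n\xi_n\mathbf f_n\mathbf f_n'$ are $O_P(\sqrt N)$. Hence $r=4K^2(\|\mathbf g\|+1)/N$ is $O_P(N^{-1/2})$, and with probability tending to one,

$$
Kr\le\frac1{2K}\qquad\text{and}\qquad\sum_n\rho_n\mathbf f_n\mathbf f_n'\succeq\frac N{2K}I.
$$

Work on this event. For $\|\mathbf h\|\le r$, the means $\mu_n(\mathbf h)=m_n+\mathbf f_n'\mathbf h$ lie in $[1/(2K),2K]$. Their scores satisfy the identity

$$
y_n(\mathbf h):=\frac{s_n}{\mu_n(\mathbf h)}-1=\xi_n-\frac{\rho_n\,\mathbf f_n'\mathbf h}{\mu_n(\mathbf h)}. \tag{B.3}
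$$

The gradient of $L(\mathbf h)=l(\boldsymbol\mu(\mathbf h))$ is $\boldsymbol\Phi_0'\mathbf y(\mathbf h)$. On the sphere $\|\mathbf h\|=r$, (B.3) gives

$$
\mathbf h'\nabla L(\mathbf h)=\mathbf h'\mathbf g-\sum_n\frac{\rho_n(\mathbf f_n'\mathbf h)^2}{\mu_n(\mathbf h)}\le r\|\mathbf g\|-\frac{Nr^2}{4K^2}=-r<0.
$$

So $L$ attains its maximum over the ball $\|\mathbf h\|\le r$ at an interior point $\hat{\mathbf h}$. The gradient vanishes there, which means that $\hat{\boldsymbol\mu}=\boldsymbol\mu(\hat{\mathbf h})$ and $\mathbf y=\mathbf y(\hat{\mathbf h})$ solve (3.1). Since $\mathrm E\|\boldsymbol\rho\|^2\le2KN$, a second use of (B.3) gives

$$
\|\mathbf y-\boldsymbol\xi\|\le2K^2r\|\boldsymbol\rho\|=O_P(1). \tag{B.4}
$$

*Conclusion.* By the Cauchy–Schwarz inequality, (B.2), and (B.4),

$$
T_N\le\max_{j,k}2^{-j/2}|\mathbf u_{j,k}'\boldsymbol\xi|+\sqrt K\,\|\mathbf y-\boldsymbol\xi\|=O_P(1).
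$$

Thus $\mathrm P(T_N<t_N)\to1$. On that event all the inequalities of Proposition 1 are strict. ∎

### C. PROOF OF PROPOSITION 2

Sufficiency is part of Theorem 1. For necessity, let $\mathbf v=\mathbf w-\boldsymbol\Phi_0\mathbf c$ be the least squares residual with weights $1/m_n$, so that $\sum_nv_n\mathbf f_n/m_n=\mathbf 0$. By (2.3), $\mathbf c$ and the entries of $\mathbf v$ are uniformly bounded. Also $\|\mathbf v\|^2\ge\|\mathbf w\|^2-2\mathbf c'\boldsymbol\Phi_0'\mathbf w=N(1+o(1))$. Hence, for large $N$,

$$
\sigma_N^2:=\operatorname{var}(\mathbf v'\boldsymbol\xi)=\sum_nv_n^2/m_n\ge N/(2K).
$$

On the event used in Appendix B, (3.1) and (B.3) give

$$
\mathbf w'\mathbf y=\mathbf v'\mathbf y=\mathbf v'\boldsymbol\xi-\hat{\mathbf h}'\sum_n\frac{v_n\rho_n\mathbf f_n}{\hat\mu_n}.
$$

Replacing $\hat\mu_n$ by $m_n$ changes the last sum by $O(r)\sum_n\rho_n=O_P(\sqrt N)$. After this replacement the sum equals $\sum_nv_n\xi_n\mathbf f_n/m_n$, which is $O_P(\sqrt N)$ by (B.1). Since $\|\hat{\mathbf h}\|\le r$, it follows that $\mathbf w'\mathbf y=\mathbf v'\boldsymbol\xi+O_P(1)$.

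We have $\sum_n\mathrm E(v_n\xi_n)^4=O(N)=o(\sigma_N^4)$. Lyapunov's central limit theorem therefore shows that $\mathbf w'\mathbf y/\sigma_N$ converges in law to a standard Gaussian variable $Z$. By Proposition 1, a minimizer with $\boldsymbol\gamma=\mathbf 0$ requires $|\mathbf w'\mathbf y|\le t_N2^{j_0/2}\sqrt N$. The probability of this event is at most

$$
\mathrm P\bigl(|Z|\le t_N\sqrt{2^{j_0+1}K}\bigr)+o(1).
$$

This bound stays away from one along any subsequence on which $t_N$ is bounded, and it tends to zero if $t_N\to0$. ∎

## REFERENCES

Aitchison, J., and Silvey, S. D. (1958), "Maximum-Likelihood Estimation of Parameters Subject to Restraints," *The Annals of Mathematical Statistics*, 29, 813–828.

Andersen, P. K., Borgan, Ø., Gill, R. D., and Keiding, N. (1993), *Statistical Models Based on Counting Processes*, New York: Springer-Verlag.

Anscombe, F. J. (1948), "The Transformation of Poisson, Binomial and Negative-Binomial Data," *Biometrika*, 35, 246–254.

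Castillo, I., and Nickl, R. (2014), "On the Bernstein–von Mises Phenomenon for Nonparametric Bayes Procedures," *The Annals of Statistics*, 42, 1941–1969.

Donoho, D. L., and Johnstone, I. M. (1994), "Ideal Spatial Adaptation by Wavelet Shrinkage," *Biometrika*, 81, 425–455.

Fahrmeir, L., and Kaufmann, H. (1985), "Consistency and Asymptotic Normality of the Maximum Likelihood Estimator in Generalized Linear Models," *The Annals of Statistics*, 13, 342–368.

Giacobino, C., Sardy, S., Diaz-Rodriguez, J., and Hengartner, N. (2017), "Quantile Universal Threshold," *Electronic Journal of Statistics*, 11, 4701–4722; arXiv:1511.05433.

Hjort, N. L., and Pollard, D. (1993), "Asymptotics for Minimisers of Convex Processes," technical report; arXiv:1107.3806.

Ivanoff, S., Picard, F., and Rivoirard, V. (2016), "Adaptive Lasso and Group-Lasso for Functional Poisson Regression," *Journal of Machine Learning Research*, 17; arXiv:1412.6966.

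Jiang, X., Reynaud-Bouret, P., Rivoirard, V., Sansonnet, L., and Willett, R. (2015), "A Data-Dependent Weighted LASSO Under Poisson Noise," arXiv:1509.08892.

Johnstone, I. M., and Silverman, B. W. (1997), "Wavelet Threshold Estimators for Data With Correlated Noise," *Journal of the Royal Statistical Society*, Ser. B, 59, 319–351.

Li, Y.-H., Scarlett, J., Ravikumar, P., and Cevher, V. (2014), "Sparsistency of $\ell_1$-Regularized $M$-Estimators," arXiv:1410.7605.

Reynaud-Bouret, P., and Rivoirard, V. (2010), "Near Optimal Thresholding Estimation of a Poisson Intensity on the Real Line," *Electronic Journal of Statistics*, 4, 172–238.

Sardy, S., Antoniadis, A., and Tseng, P. (2004), "Automatic Smoothing With Wavelets for a Wide Class of Distributions," *Journal of Computational and Graphical Statistics*, 13(2), DOI: 10.1198/1061860043399.

Wainwright, M. J. (2009), "Sharp Thresholds for High-Dimensional and Noisy Sparsity Recovery Using $\ell_1$-Constrained Quadratic Programming (Lasso)," *IEEE Transactions on Information Theory*, 55, 2183–2202.
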